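# A Min–Max Proof of Minimality for Labeled Disjunctive Metric Constraints

Claude

*Autonomous unpublished manuscript*

## Abstract

We give a short, self-contained correctness proof for Barber's incremental algorithm on labeled disjunctive metric constraints. Started from the empty network, the algorithm accepts exactly the inputs that preserve consistency, and it maintains the minimal network. Its inconsistent label sets are sound, and they are complete for sets of stored elemental constraints and for complete choices of disjuncts. The proof rests on one fact: the solutions of non-disjunctive constraints are closed under translation, minimum and maximum. It uses no distributive law, no theorem on path-consistency and no shortest paths. Time may be integer, rational or real, and intervals may be open or unbounded. Temporal contexts and user-supplied inconsistent label sets are not treated.

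## 1. Introduction

There are two usual ways of reasoning on disjunctive metric constraints between time points. The first chooses one disjunct of each constraint and solves the resulting simple network by shortest paths (Dechter, Meiri & Pearl, 1991). The second keeps all the choices in one structure, and labels each derived fact with the assumptions that support it (de Kleer, 1986).

Barber (2000) takes the second way. His algorithm inserts one constraint at a time and makes a single propagation pass. His main result, Theorems 5–8 of that paper, is that the algorithm maintains a consistent, minimal Temporal Constraint Network (TCN), together with a sound and complete set of Inconsistent-Label-Sets (I-L-Sets). His proof establishes a distributive law for labeled constraints, shows that one pass restores path-consistency, and invokes a theorem of Montanari (1974). A further argument handles the I-L-Sets. The distributive law needs a non-emptiness proviso, as in Long and Li (2015): composing $[0,1]$ with $\{0\}\cap\{1\}$ gives the empty set, whereas $[0,1]\cap[1,2]$ is not empty.

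Another proof could be assembled from later work. Conrad and Williams (2011) read a labeled network as a family of distance graphs, one for each complete choice. We borrow this point of view. The effect of one new constraint on a distance matrix is also well known; see Barber (1993), Planken, de Weerdt and Yorke-Smith (2010), and the proofs of Chawdhary, Robbins and King (2016) for the more general octagons. That route needs the theorem that shortest paths give the feasible bounds, with extra care for strict inequalities.

In this paper we work directly with solutions. Our tool is a minimum of maxima of solutions. This device is classical. It occurs in the lattice proof of the Stone–Weierstrass theorem, and it is behind the description of sublattices by their two-dimensional projections (Baker & Pixley, 1975; Topkis, 1976). Jeavons, Cohen and Cooper (1998) relate such closure properties to consistency. Our contribution is its application to Barber's algorithm:

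- Four solutions, combined by minimum and maximum, show that one pass is exact (Theorems 2 and 3).
- One induction then gives both the stored intervals and the I-L-Sets (Theorem 4). Path-consistency is a consequence of the result rather than a step in its proof.
- The same device gives global labeled-consistency, provided all pairs of instantiated nodes are tested (Theorem 8).

The algorithm skips some pairs of nodes, so one must also check that it leaves no obsolete elemental constraint behind. The original proof does not address this point. We settle it in Theorems 5 and 6, which become immediate if no pair is skipped.

Section 2 fixes the notation. Section 3 describes the labeled algebra and proves the min–max property. Section 4 specifies the algorithm and proves the main result, Theorem 7. Section 5 concludes.

## 2. Basic Concepts

The time domain $D$ is $\mathbb Z$, $\mathbb Q$ or $\mathbb R$. An *interval* is a subset of $D$ that contains every element lying between two of its elements. Sums and negatives of sets are taken elementwise.

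The nodes are $1,\dots,n$, and an instantiation is a vector $x\in D^n$. For $S\subseteq D^n$ we write

$$S_{ab}=\{x_b-x_a : x\in S\}.$$

An *input* on two distinct nodes $(i,j)$ is a finite list of pairwise disjoint non-empty intervals, its *disjuncts*. It requires $x_j-x_i$ to lie in one of them. Unary constraints are expressed as usual, through a node that stands for the time origin.

Let $F$ be the set of *solutions* of the inputs accepted so far. These inputs are *consistent* if $F\ne\emptyset$. A TCN for them is *minimal* if its constraint on each pair $(a,b)$ allows exactly the values in $F_{ab}$.

A set $S\subseteq D^n$ is *simple* if it is defined by finitely many conditions $x_b-x_a\in I$, where each $I$ is a single interval.

## 3. The Labeled Algebra

### 3.1 Labels, I-L-Sets and Scenarios

**Definition 1 (*Labeled constraints*).** An input with at least two disjuncts is *labeled*: each disjunct $I$ receives its own label, and $\rho(I)$ is the set consisting of that label. The disjunct of any other input has $\rho(I)=\emptyset$.[^1] An *entry*, or labeled elemental constraint, is a pair $(J,A)$ of an interval and a set of labels. A *labeled constraint* is a finite set of entries. The universal constraint is $U=\{(D,\emptyset)\}$. ◊

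The algorithm *records* certain label sets as I-L-Sets. A label set is *blocked* if it contains a recorded set.

**Definition 2 (*Scenarios*).** A *scenario* $\sigma$ consists of one label from each accepted labeled input. The disjuncts it names, together with the unlabeled inputs, define a simple set $S^\sigma$. A label set is *consistent* if some solution satisfies all the disjuncts it names. ◊

Each solution lies in exactly one $S^\sigma$. Thus $F=\bigcup_\sigma S^\sigma$, and a label set is consistent iff it is contained in a scenario $\sigma$ with $S^\sigma\neq\emptyset$.

[^1]: Barber writes $R_0$ in this case. That symbol belongs to every stored label set, so it can be omitted.

### 3.2 Operations

The inverse $-L$ is obtained by negating the intervals of $L$. Composition and intersection are

$$L\otimes L'=\{(J+J',\,A\cup A')\},\qquad L\oplus L'=\{(J\cap J',\,A\cup A')\},$$

where $(J,A)$ ranges over $L$ and $(J',A')$ over $L'$. Both results are then *pruned*. An entry is deleted if its interval is empty or its label set is blocked. An entry $(J,A)$ is also deleted if another retained entry $(J',A')$ has $J'\subseteq J$ and $A'\subseteq A$.

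**Definition 3 (*Values*).** An entry $(J,A)$ is *active* at $\sigma$ if $A\subseteq\sigma$. A labeled constraint has the *value* $V$ at $\sigma$ if it has an active entry and all its active entries have the interval $V$. ◊

**Theorem 1.** Let $L$ and $L'$ have non-empty values $V$ and $V'$ at an unblocked scenario. Then $L\otimes L'$ has the value $V+V'$ there, and $L\oplus L'$ has the value $V\cap V'$ if this set is non-empty.

***Proof:*** A combined entry is active iff both its factors are, so the claim holds before pruning. An active entry is unblocked and its interval is non-empty. It can therefore be deleted only in favor of another active entry. ◊

### 3.3 The Min–Max Property of Simple Sets

A simple set $S$ is closed under *translation*, that is, adding one constant to all coordinates. It is also closed under coordinatewise maximum and minimum, because

$$\max(x_b,y_b)-\max(x_a,y_a)\quad\text{and}\quad\min(x_b,y_b)-\min(x_a,y_a)$$

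both lie between $x_b-x_a$ and $y_b-y_a$.

It follows that each $S_{ab}$ is an interval. Indeed, suppose $x,y\in S$ and $x_b-x_a\le v\le y_b-y_a$. Translate them so that $x_a=0$ and $y_b=v$. Then $\max(x,y)$ takes the value $0$ at $a$ and the value $v$ at $b$.

**Theorem 2 (*Min–max*).** Let $S$ be simple, and let $P$ and $Q$ be non-empty finite sets of (node, time) pairs. Suppose that $t-s\in S_{ab}$ whenever $(a,s)\in P$ and $(b,t)\in Q$. Then some $x\in S$ satisfies $x_a\le s$ for all $(a,s)\in P$, and $x_b\ge t$ for all $(b,t)\in Q$.

***Proof:*** For $p=(a,s)\in P$ and $q=(b,t)\in Q$, translation gives a point $x^{pq}\in S$ with the value $s$ at $a$ and the value $t$ at $b$. The point $\max_q x^{pq}$ still has the value $s$ at $a$, and it meets all the lower bounds. Hence

$$x=\min_{p\in P}\ \max_{q\in Q}\ x^{pq}$$

meets all the bounds. ◊

**Theorem 3 (*One pass is exact*).** Let $S$ be simple, let $H\subseteq S_{ij}$ be a non-empty interval, and let $S'=\{x\in S: x_j-x_i\in H\}$. For distinct nodes $a$ and $b$,

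$$S'_{ab}=S_{ab}\cap(S_{ai}+H+S_{jb})\cap(S_{aj}-H+S_{ib}).$$

***Proof:*** For the inclusion $\subseteq$, expand $x_b-x_a$ as a telescoping sum through $i$ and $j$, in either order.

Conversely, let $v$ belong to the right side, and consider the simple set $T=\{x\in S:x_b-x_a\ge v\}$. Write $v=p+r+q$ with $p\in S_{ai}$, $r\in H$ and $q\in S_{jb}$. Apply Theorem 2 to $S$ with

$$P=\{(a,0),\,(j,p+r)\},\qquad Q=\{(i,p),\,(b,v)\}.$$

Its four hypotheses are $p\in S_{ai}$, $v\in S_{ab}$, $-r\in S_{ji}$ and $q\in S_{jb}$. We obtain a point of $T$ with $x_j-x_i\le r$. Thus the interval $T_{ij}$ is not wholly above $H$. Exchanging $i$ with $j$ and $H$ with $-H$ shows that it is not wholly below $H$.

So $T_{ij}$ meets $H$, which means that $S'_{ab}$ has an element $\ge v$. Exchanging $a$ with $b$ and $v$ with $-v$ gives an element $\le v$. Since $S'_{ab}$ is an interval, it contains $v$. ◊

## 4. The Reasoning Algorithm

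The TCN stores a labeled constraint $L_{ab}$ for each ordered pair of distinct nodes. Initially all of them equal $U$, and nothing is recorded. Every assignment to $L_{ab}$ also sets $L_{ba}$ to $-L_{ab}$. For uniform notation, $L_{aa}$ denotes the constant $\{(\{0\},\emptyset)\}$.

### 4.1 Updating

Figure 1 restates Barber's updating process and consistency test.[^2]

> **Update**, for an input on $(i,j)$:
>
> 1. Let $C$ be the set of entries $(I,\rho(I))$ for the disjuncts $I$. Record each pair of distinct new labels.
> 2. If $L_{ij}\oplus C=\emptyset$, reject the input, undo step 1 and stop.
> 3. For each $(J,A)\in L_{ij}$, record $A\cup\rho(I)$ for every disjunct $I$ that misses $J$. If all disjuncts miss $J$, also record $A$.
> 4. Set $L_{ij}\leftarrow L_{ij}\oplus C$.
> 5. Perform Closure$(i,j)$.

Figure 1: The updating process

[^2]: The branches in Barber's Figure 2 are interchanged; we follow his text. He also lists optional ways of storing fewer I-L-Sets. Omitting supersets does not change which sets are blocked. His other option discards a new label that occurs in no entry, which amounts to deleting an impossible disjunct.

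**Example 1.** Insert $x_2-x_1\in\{0\}\cup\{10\}$ with labels $R_1,R_2$, and then $x_3-x_2\in\{0\}\cup\{1\}$ with labels $R_3,R_4$. The constraint $L_{13}$ now has four entries, with the values $0,1,10,11$. Inserting $x_3-x_1\in[0,1]$ records $\{R_2,R_3\}$ and $\{R_2,R_4\}$.

### 4.2 Closure

Two distinct nodes $a,b$ are *linked* if $L_{ab}\ne U$. Barber's three loops are all instances of one assignment,

$$\text{Revise}(a,b):\qquad L_{ab}\leftarrow L_{ab}\oplus(L_{ai}\otimes L_{ij}\otimes L_{jb}).$$

> **Closure**$(i,j)$:
>
> - *Loop 1.* For each $b\notin\{i,j\}$ linked to $j$, Revise$(i,b)$.
> - *Loop 2.* For each $a\notin\{i,j\}$ linked to $i$, Revise$(a,j)$.
> - *Loop 3.* For all distinct $a,b$ with $a$ linked to $i$ and $b$ linked to $j$, Revise$(a,b)$.

Figure 2: The closure process

Assignments are made in place, in any order within each loop. As in Barber's pseudocode, loop 3 ranges over all nodes, so $a=j$ and $b=i$ are allowed.

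### 4.3 Properties of the Algorithm

Barber phrases his theorems as the steps of an induction that starts from the empty TCN. Accordingly, the statements below concern the state reached after any finite sequence of updates.

**Theorem 4 (*Exactness in each scenario*).**

(a) A scenario is consistent iff it is unblocked.

(b) At each consistent scenario $\sigma$, each $L_{ab}$ has the value $S^\sigma_{ab}$.

***Proof:*** Both claims hold initially. Consider an accepted input on $(i,j)$. Each new scenario has the form $\sigma'=\sigma\cup\rho(I)$, where $\sigma$ is an old scenario and $I$ is a new disjunct. If $\sigma$ is inconsistent, then $\sigma'$ is inconsistent and, by induction, blocked. So assume that $\sigma$ is consistent, and put

$$S=S^\sigma,\qquad S'=S^{\sigma'},\qquad H=S_{ij}\cap I.$$

(a) Nothing recorded before step 3 is contained in $\sigma'$. By induction, the old $L_{ij}$ has the value $S_{ij}$ at $\sigma'$. Hence step 3 records a subset of $\sigma'$ iff $H=\emptyset$, that is, iff $S'=\emptyset$.

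(b) Let $S'\neq\emptyset$, so that $\sigma'$ is unblocked. Step 4 gives $L_{ij}$ the value $H=S'_{ij}$ at $\sigma'$. From then on, each $L_{ab}$ has a value $V_{ab}$ at $\sigma'$ with

$$S'_{ab}\subseteq V_{ab}\subseteq S_{ab}.$$

Indeed, by Theorem 1, a revision intersects $V_{ab}$ with $V_{ai}+V_{ij}+V_{jb}$, and this sum contains the non-empty set $S'_{ab}$. In particular, values only shrink, and $V_{ij}$ remains $H$.

At the end, for all distinct $a,b$,

$$V_{ab}\subseteq S_{ai}+H+S_{jb}.$$

This is clear if $(a,b)=(i,j)$ or if Revise$(a,b)$ was performed. Otherwise the revision was skipped because $L_{ai}$ or $L_{jb}$ was $U$. Then $S_{ai}$ or $S_{jb}$ is $D$, and so is the right side.

The same inclusion for $(b,a)$ reads $V_{ab}\subseteq S_{aj}-H+S_{ib}$. Theorem 3 now gives $V_{ab}=S'_{ab}$. ◊

It remains to show that every stored entry is active at some consistent scenario. If the tests for linked nodes are dropped, every update revises every pair. Each stored label set is then an unblocked scenario, and Theorem 4 suffices. The next two theorems show that the tests do no harm.

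Define the *scope* $s_{ab}=s_{ba}$ of a pair as follows. It is initially empty. Step 4 adds the new input to $s_{ij}$ if that input is labeled. Revise$(a,b)$ adds $s_{ai}\cup s_{ij}\cup s_{jb}$ to $s_{ab}$.

By induction, every entry of $L_{ab}$ carries a label of each input in $s_{ab}$ and of no other input. So a pair with non-empty scope is linked. A pair with empty scope has at most one entry, whose interval can only shrink. Thus linked nodes stay linked.

**Theorem 5.** At the end of an accepted update on $(i,j)$, every pair whose scope meets $s_{ij}$ has been revised in that update.

***Proof:*** Fix a labeled input $e$. An *$e$-pair* is an unordered pair whose scope contains $e$, and an *$e$-node* is a member of an $e$-pair. We show that each closure preserves the following property:

$$\text{if $ab$ is an $e$-pair and $c$ is an $e$-node, then $ac$ or $bc$ is an $e$-pair.}\tag{$*$}$$

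It holds when $e$ is inserted in step 4, since there is then only one $e$-pair. Let $M$ consist of $i$, $j$ and the nodes linked to either. Revisions involve only nodes of $M$, so $M$ is constant during the closure.

*i) $ij$ is an $e$-pair.* Every revised pair becomes an $e$-pair, and is therefore linked. So loop 1 links all of $M\setminus\{i,j\}$ to $i$, loop 2 links it to $j$, and loop 3 revises every pair within $M$. By $(*)$, all the old $e$-nodes lie in $M$. The final $e$-pairs are thus exactly the pairs within $M$. This preserves $(*)$ and gives the assertion of the theorem for $e$.

*ii) $ij$ is not an $e$-pair.* Let $K$ be the set of nodes that form an $e$-pair with $i$ or $j$. Loops 1 and 2 make $ki$ and $kj$ into $e$-pairs for all $k\in K$. Loop 3 does the same for $kc$, for all $k\in K$ and $c\in M\setminus\{k\}$. No other $e$-pairs arise.

If $K=\emptyset$, nothing changes. Otherwise $i$ or $j$ was an $e$-node, so by $(*)$ every old $e$-pair meets $K$. Hence every final $e$-pair meets $K$, and it suffices to show that each $k\in K$ forms an $e$-pair with every other $e$-node $c$.

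We have just seen this for $c\in M$. If $c\notin M$, then $c$ was already an $e$-node and is linked to neither $i$ nor $j$. Apply $(*)$ to $c$ and to whichever of $ki$, $kj$ was an $e$-pair. It shows that $kc$ was an $e$-pair. ◊

**Theorem 6.** Suppose $F\neq\emptyset$. Then every stored label set is unblocked, and every unblocked union of stored label sets is consistent.

***Proof:*** Fix a consistent scenario $\tau$. It is unblocked by Theorem 4, so recorded sets are non-empty. For a recorded set $N$, let $E$ be the set of inputs whose labels occur in $N$. We claim that, for every pair $ab$,

$$E\cap s_{ab}=\emptyset,\qquad\text{or}\qquad E\subseteq s_{ab}\ \text{ and no entry of $L_{ab}$ contains $N$.}$$

At the end of the update that records $N$ we have $E\subseteq s_{ij}$, so the claim follows from Theorem 5. Later assignments preserve it, because they take unions of scopes and prune their results. In particular, stored label sets are unblocked.

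Now let $A$ be an unblocked union of stored label sets, and let $s$ be the union of the corresponding scopes. Because of step 1, $A$ has exactly one label of each input in $s$. Complete $A$ to a scenario $\sigma$ by using the labels of $\tau$ outside $s$.

By the claim, each $E$ lies inside $s$ or is disjoint from $s$. So a recorded subset of $\sigma$ would be contained in $A$ or in $\tau$, which is impossible. Thus $\sigma$ is unblocked, and it is consistent by Theorem 4. ◊

**Theorem 7 (*Main result; Barber's Theorems 5–8*).** Starting from the empty TCN, the following hold for every finite sequence of updates.

i) An input is accepted iff it is consistent with those accepted before it. Hence $F\ne\emptyset$.

ii) The TCN is minimal, and therefore path-consistent: the union of the intervals in $L_{ab}$ is $F_{ab}$. Moreover, each value in an entry is attained by a solution that satisfies the disjuncts named in that entry.

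iii) The I-L-Sets are sound and complete. Every recorded set is inconsistent. Every inconsistent scenario, and every inconsistent union of stored label sets, is blocked.

***Proof:*** Assume $F\ne\emptyset$, as is true initially. Part (iii) follows from Theorems 4(a) and 6.

By Theorem 6, each entry of $L_{ab}$ is active at some consistent scenario $\sigma$. By Theorem 4(b), its interval is $S^\sigma_{ab}$, and every consistent scenario has such an entry. The union of the intervals is therefore $\bigcup_\sigma S^\sigma_{ab}=F_{ab}$. Path-consistency is the inclusion $F_{ab}\subseteq F_{ac}+F_{cb}$, which is immediate. This proves (ii).

Now consider the next input, on $(i,j)$. Stored label sets are unblocked, and they remain so at step 2 when one new label is added. So the input is accepted iff one of its disjuncts meets an interval of $L_{ij}$. By (ii), this happens iff the input meets $F_{ij}$. This proves (i) and keeps $F$ non-empty. ◊

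Part (iii) covers all sets of elemental constraints of the TCN, as Barber's Definition 4 requires. It cannot be extended to arbitrary label sets: in Example 1, $\{R_2\}$ is inconsistent but unblocked. An arbitrary label set is inconsistent iff every scenario containing it is blocked, by Theorem 4(a).

### 4.4 Global Labeled-Consistency

An entry $(J,A)$ of $L_{ab}$ *holds* in a solution $x$ if $x_b-x_a\in J$ and $x$ satisfies the disjuncts named by $A$.

**Theorem 8 (*Barber's Theorems 9 and 11*).** After any finite sequence of updates:

(a) A set of stored entries holds in some solution iff the union of their label sets is unblocked.

(b) Let times $t_a$ be given for a non-empty set $W$ of nodes. They extend to a solution iff one can choose, for every pair $a<b$ in $W$, an entry of $L_{ab}$ whose interval contains $t_b-t_a$, so that the union of the chosen label sets is unblocked.

***Proof:*** (a) If the entries hold in a solution, the union is consistent and hence unblocked. Conversely, by Theorem 6, an unblocked union lies in a consistent scenario $\sigma$. By Theorem 4(b), the entries hold at every point of $S^\sigma$.

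(b) Given a solution, choose entries active at its scenario. Conversely, take $\sigma$ as in (a). Then $t_b-t_a\in S^\sigma_{ab}$ for all $a,b\in W$. Apply Theorem 2 to $S^\sigma$ with $P=Q=\{(a,t_a):a\in W\}$. ◊

It is essential to test every pair in $W$. For instance, the inputs $x_2-x_1\in[0,1]$ and $x_3-x_2\in[0,1]$ involve no labels. The queries $x_2-x_1=0$ and $x_3-x_1=2$ each meet a stored entry, but they cannot hold together. Thus Barber's Theorem 10, which allows arbitrary sets of query constraints, is false as stated. The proof above does not use it.

## 5. Conclusions

We have proved the correctness of Barber's updating and closure processes directly from the definitions. In each consistent scenario, the labeled operations act on single intervals, and one minimum of maxima shows that a single pass computes those intervals exactly. The rest of the proof checks that skipped pairs retain no obsolete entries. No case distinction is needed for discrete time, open endpoints or unbounded intervals.

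The context-dependent processes of Barber's Section 7 are different algorithms, and we make no claim about them. The same applies to the user-supplied I-L-Sets of his Sections 5 and 6.
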